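Claude

*Autonomous unpublished manuscript*

# A Short Proof that Quasinormality Implies Quasiregularity

**Abstract**

We study finite-dimensional constraint sets defined by finitely many continuously differentiable equalities and inequalities, together with a closed abstract set. Ozdaglar and Bertsekas proved that a quasinormal point, and hence a pseudonormal point, is quasiregular if the abstract set is regular there. We give a short direct proof, in which an almost feasible sequence is made feasible by minimizing the constraint violation plus a quadratic term. The proof needs only Weierstrass' theorem and the first order necessary condition for a differentiable function. It uses no variational principle, subdifferential calculus, or duality of cones, and it does not require regularity of the abstract set. The same construction recovers two known facts at a quasinormal point: a local error bound holds on the abstract set, and the constraint set is regular if the abstract set is.

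## 1. INTRODUCTION

The subject of this paper is the local geometry of the problem

$$\begin{aligned} &\text{minimize} && f(x) \\ &\text{subject to} && x \in C, \end{aligned} \tag{1.1}$$

whose feasible set is

$$C = \big\{x\in X \mid h_i(x) = 0,\ i=1,\ldots,m,\ \ g_j(x) \leq 0,\ j=1,\ldots,r\big\}. \tag{1.2}$$

Our standing assumptions are that $X\subset\Re^n$ is nonempty and closed, and that the functions $h_i,g_j:\Re^n\to\Re$ are continuously differentiable. The cost $f$ will play no role.

For a closed set $S$ and a point $x\in S$, the *tangent cone* $T_S(x)$ consists of the vectors $y$ for which there are points $u^k\in S$ and scalars $t_k>0$ with

$$t_k\to0,\qquad \frac{u^k-x}{t_k}\to y. \tag{1.3}$$

(This agrees with the definition by normalized directions in [OzB03]: for $y\ne0$, one may take $t_k=\|u^k-x\|/\|y\|$.) Its *polar* is

$$T_S(x)^*=\{z\mid z'y\le0\ \text{ for all } y\in T_S(x)\}.$$

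The *normal cone* $N_S(x)$ consists of the limits of vectors $z^k\in T_S(x^k)^*$, where $x^k\in S$ and $x^k\to x$. The set $S$ is called *regular* at $x$ if $N_S(x)=T_S(x)^*$.

If $x$ minimizes over $S$ a function $F$ that is differentiable at $x$, then

$$-\nabla F(x)\in T_S(x)^*, \tag{1.4}$$

because along any sequence as in Eq. (1.3) we have $0\le\big(F(u^k)-F(x)\big)/t_k\to\nabla F(x)'y$.

Given $x^*\in C$, write $A(x^*)=\{j\mid g_j(x^*)=0\}$. Linearizing the constraints at $x^*$ produces the cone

$$V(x^*) = \big\{y \mid \nabla h_i(x^*)'y = 0,\ i = 1, \ldots, m,\ \ \nabla g_j(x^*)'y \leq 0,\ j \in A(x^*)\big\}.$$

The point $x^*$ is called *quasiregular* if

$$T_C(x^*)=T_X(x^*)\cap V(x^*).$$

It is called *quasinormal* if one cannot find $\lambda\in\Re^m$, $\mu\in\Re^r$, and $\{x^k\}\subset X$ with all four of the following properties:

(i) $-\left(\sum_{i=1}^m \lambda_i \nabla h_i(x^*) + \sum_{j=1}^r \mu_j \nabla g_j(x^*)\right) \in N_X(x^*)$.

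(ii) $\mu\ge0$.

(iii) $(\lambda,\mu)\ne0$.

(iv) $x^k\to x^*$, and for every $k$ we have $\lambda_ih_i(x^k)>0$ whenever $\lambda_i\ne0$, and $\mu_jg_j(x^k)>0$ whenever $\mu_j\ne0$.

The definition of a *pseudonormal* point is obtained by replacing (iii) and (iv) with the requirements that $\mu_j=0$ for $j\notin A(x^*)$, that $x^k\to x^*$, and that $\sum_i\lambda_ih_i(x^k)+\sum_j\mu_jg_j(x^k)>0$ for every $k$. These requirements follow from (iii) and (iv), so every pseudonormal point is quasinormal.

Hestenes [Hes75] introduced quasinormality for $X=\Re^n$ and proved that it implies quasiregularity. The definitions above are those of Bertsekas and Ozdaglar [BeO02]. The main theorem of Ozdaglar and Bertsekas [OzB03, Proposition 2] states that a quasinormal point $x^*$ is quasiregular if $X$ is regular at $x^*$. Their proof shows that quasinormality persists at nearby feasible points, and represents the polars of the tangent cones at those points by multipliers. It then bounds the multipliers, passes to the limit to estimate $N_C(x^*)$, and returns to tangent vectors by polarity.

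A second route goes through local error bounds, which are known to imply quasiregularity (see Henrion and Outrata [HeO05]). Error bounds under quasinormality were obtained by Minchenko and Tarakanov [MiT11] for constraints with locally Lipschitz gradients, and by Ye and Zhang [YeZ13] with a regular abstract set. Guo, Ye, and Zhang [GYZ13] treated geometric constraints given by arbitrary closed sets, and Bai, Ye, and Zhang [BYZ19] gave a directional version. The shortest argument we know along this route, and the closest to ours, is that of Benko, Červinka, and Hoheisel [BCH22, Lemma 3.1 and Theorem 3.2], which is written for general systems $F(x)\in\Gamma$. It assumes that the error bound fails and applies Ekeland's variational principle. It then extracts multipliers by the nonsmooth Fermat rule, the sum and chain rules for limiting subdifferentials, and the formula for the subdifferential of a distance function.

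In Section 2, we prove the theorem by constructing the required feasible points directly. One minimization and one application of Eq. (1.4) take the place of all the tools just listed. Regularity of $X$ is not used, but in view of the work on error bounds we claim novelty only for the proof. In Section 3, which is not needed for the theorem, we use the same construction to recover the error bound, as well as the observation in [OzB03] that $C$ inherits regularity from $X$ at a quasinormal point.

The ingredients of the construction have precedents. Reading multipliers and their signs from constraint violations is the penalty technique of McShane [McS73], as developed in [Hes75], [BeO02], and [OzB03]. Our passage to the limit with normalized violations is the same as in [BCH22]. Minimizing an unsquared Euclidean residual plus a quadratic term is a device from Mordukhovich's proof of the finite-dimensional extremal principle [Mor06]. The use of Weierstrass' theorem in place of Ekeland's principle in $\Re^n$ appears in Hiriart-Urruty [Hir83], and quadratic perturbations appear in Borwein and Preiss [BoP87]. What we add is to center and scale the quadratic term by the sequence that defines a tangent of $X$, so that the minimizers themselves define the same tangent of $C$.

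As for notation, $x'y$ is the inner product, $\|\cdot\|$ is the Euclidean norm, and $g_j^+(x)=\max\{0,g_j(x)\}$.

## 2. QUASINORMALITY AND QUASIREGULARITY

We measure constraint violation by the continuous function

$$P(x)=\left(\sum_{i=1}^m h_i(x)^2+\sum_{j=1}^r g_j^+(x)^2\right)^{1/2},$$

so that $C=\{x\in X\mid P(x)=0\}$. The scalar function $s\mapsto(\max\{0,s\})^2$ has derivative $2\max\{0,s\}$. Hence $P$ is differentiable wherever it is positive, with

$$\nabla P(x)=\sum_{i=1}^m\frac{h_i(x)}{P(x)}\nabla h_i(x)+\sum_{j=1}^r\frac{g_j^+(x)}{P(x)}\nabla g_j(x). \tag{2.1}$$

The $m+r$ coefficients in this formula form a unit vector.

We first show that near a quasinormal point, a violation of size $o(t_k)$ can be removed by a displacement of size $o(t_k)$.

**Lemma 1:** Let $x^*\in C$ be quasinormal, and let $u^k\in X$ and $t_k>0$ satisfy

$$u^k\to x^*,\qquad t_k\to0,\qquad P(u^k)/t_k\to0.$$

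Then there are points $x^k\in X$ such that $(x^k-u^k)/t_k\to0$ and $x^k\in C$ for all sufficiently large $k$.

**Proof:** Let $x^k$ minimize over $X$ the function

$$F^k(x)=P(x)+\frac{1}{2t_k}\|x-u^k\|^2.$$

A minimizer exists by Weierstrass' theorem, since $X$ is closed and $F^k$ is continuous and coercive. Put $w^k=(x^k-u^k)/t_k$. From $F^k(x^k)\le F^k(u^k)$ and $P\ge0$ we get

$$\|w^k\|^2\le 2P(u^k)/t_k. \tag{2.2}$$

Thus $w^k\to0$, and $x^k=u^k+t_kw^k\to x^*$.

Suppose that $P(x^k)>0$ for infinitely many $k$, and keep only these indices. Then $F^k$ is differentiable at $x^k$, and Eqs. (1.4) and (2.1) give

$$-\left(\sum_{i=1}^m\lambda_i^k\nabla h_i(x^k)+\sum_{j=1}^r\mu_j^k\nabla g_j(x^k)+w^k\right)\in T_X(x^k)^*, \tag{2.3}$$

where $\lambda_i^k=h_i(x^k)/P(x^k)$ and $\mu_j^k=g_j^+(x^k)/P(x^k)$. Along a subsequence, the unit vectors $(\lambda^k,\mu^k)$ converge to a unit vector $(\lambda,\mu)$ with $\mu\ge0$, so (ii) and (iii) hold. Taking the limit in Eq. (2.3) gives (i), by the definition of $N_X(x^*)$. If $\lambda_i\neq0$, then eventually $\lambda_i\lambda_i^k>0$, that is, $\lambda_ih_i(x^k)>0$. Likewise, if $\mu_j\ne0$, then eventually $\mu_jg_j(x^k)>0$. So (iv) holds for a tail of the subsequence, and this contradicts quasinormality. Hence $P(x^k)=0$ for all sufficiently large $k$. **Q.E.D.**

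The main result now follows from the definition of a tangent.

**Proposition 1:** Every quasinormal point $x^*\in C$, and in particular every pseudonormal point, is quasiregular, whether or not $X$ is regular at $x^*$.

**Proof:** Let $y\in T_X(x^*)$, and take any $u^k\in X$ and $t_k>0$ with $t_k\to0$ and $(u^k-x^*)/t_k\to y$. By differentiability,

$$\frac{h_i(u^k)}{t_k}\to\nabla h_i(x^*)'y\quad\text{for all } i,\qquad \frac{g_j(u^k)}{t_k}\to\nabla g_j(x^*)'y\quad\text{for } j\in A(x^*),$$

while for $j\notin A(x^*)$ we eventually have $g_j^+(u^k)=0$. Therefore

$$P(u^k)/t_k\to0\quad\text{if and only if}\quad y\in V(x^*). \tag{2.4}$$

If $y\in T_C(x^*)$, then $y\in T_X(x^*)$ and the $u^k$ can be taken in $C$. In that case $P(u^k)=0$, so $y\in V(x^*)$.

Conversely, if $y\in T_X(x^*)\cap V(x^*)$, then Lemma 1 applies by Eq. (2.4). It yields points $x^k$ that eventually lie in $C$ and satisfy

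$$\frac{x^k-x^*}{t_k}=\frac{x^k-u^k}{t_k}+\frac{u^k-x^*}{t_k}\to y.$$

Hence $y\in T_C(x^*)$. **Q.E.D.**

Two features of $F^k$ account for the brevity of the proof. First, with the weight $1/(2t_k)$, the same vector $w^k$ is both the relative displacement of $u^k$ and the error term in Eq. (2.3), so the single inequality (2.2) disposes of both. Second, $P$ can fail to be differentiable on $X$ only at feasible points, and there nothing remains to be proved. This is why no nonsmooth calculus is needed.

## 3. ERROR BOUNDS AND REGULARITY OF THE CONSTRAINT SET

We now obtain two known results from other choices of $u^k$ and $t_k$ in Lemma 1. The first is the local error bound (cf. [MiT11], [YeZ13], [GYZ13]). We write $d(u,C)$ for the distance from $u$ to $C$.

**Proposition 2:** If $x^*\in C$ is quasinormal, there is a scalar $c>0$ such that $d(u,C)\le cP(u)$ for all $u\in X$ sufficiently close to $x^*$.

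**Proof:** Otherwise there are points $u^k\in X$ with $u^k\to x^*$ and $d(u^k,C)>kP(u^k)$. Lemma 1 applies with $t_k=d(u^k,C)$. For large $k$ it gives $x^k\in C$ with $\|x^k-u^k\|<d(u^k,C)$, which is impossible. **Q.E.D.**

The second result is a by-product of the proof in [OzB03]. To derive it we use the following standard characterization (Rockafellar and Wets [RoW98, Definition 6.25 and Corollary 6.29]). A closed set $S$ is regular at $x\in S$ if and only if, for every $y\in T_S(x)$, every sequence $\{v^k\}\subset S$ converging to $x$, and every positive sequence $t_k\to0$, there are points $u^k\in S$ with $(u^k-v^k)/t_k\to y$.

**Proposition 3:** If $x^*\in C$ is quasinormal and $X$ is regular at $x^*$, then $C$ is regular at $x^*$.

**Proof:** Let $y\in T_C(x^*)$, let $\{v^k\}\subset C$ converge to $x^*$, and let $\{t_k\}$ be a positive sequence converging to 0. We have $y\in T_X(x^*)\cap V(x^*)$, so regularity of $X$ provides $u^k\in X$ with $(u^k-v^k)/t_k\to y$. In particular, $u^k\to x^*$. By the feasibility of $v^k$, the mean value theorem, and the continuity of the gradients,

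$$\frac{h_i(u^k)}{t_k}=\frac{h_i(u^k)-h_i(v^k)}{t_k}\to\nabla h_i(x^*)'y=0\qquad\text{for all } i,$$

$$\frac{g_j(u^k)}{t_k}\le\frac{g_j(u^k)-g_j(v^k)}{t_k}\to\nabla g_j(x^*)'y\le0\qquad\text{for } j\in A(x^*).$$

For $j\notin A(x^*)$ we eventually have $g_j^+(u^k)=0$. Hence $P(u^k)/t_k\to0$, and Lemma 1 gives points $x^k$, eventually in $C$, with $(x^k-v^k)/t_k\to y$. After replacing the finitely many infeasible $x^k$ by $v^k$, the characterization above shows that $C$ is regular at $x^*$. **Q.E.D.**

The next example shows that regularity of $X$ cannot be omitted from Proposition 3. It also shows why the polarity argument of [OzB03], which goes through the inclusion $T_X(x^*)\cap V(x^*)\subset N_C(x^*)^*$, needs an assumption that Proposition 1 does not.

**Example 1:**

In $\Re^3$, let $x^*=0$ and

$$X=\{x\mid x_1x_2=0\},\qquad h(x)=x_1+x_2+x_3,\qquad C=\{x\in X\mid h(x)=0\}.$$

The vectors $\pm(0,0,1)$ are tangent to $X$ at each of its points, so every vector in $N_X(x^*)$ has third coordinate 0. Condition (i) then forces $\lambda=0$, so $x^*$ is quasinormal. The set $C$ is the union of the lines spanned by $(0,1,-1)$ and $(1,0,-1)$, and

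$$T_C(x^*)=C=T_X(x^*)\cap V(x^*),$$

as Proposition 1 asserts.

The vector $z=(1,0,0)$ belongs to $T_C(x)^*$ at every nonzero point $x$ of the first line, so $z\in N_C(x^*)$. However, the tangent $y=(1,0,-1)$ satisfies $z'y=1$. Thus $C$ is not regular at $x^*$, and $T_X(x^*)\cap V(x^*)$ is not contained in $N_C(x^*)^*$.
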